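# A Theoretical Understanding of Error-Aware Demonstration: Own Mistakes and the Clique Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-aware demonstration places a wrong solution next to each correct solution in a few-shot prompt. We ask which wrong solutions should be shown, and answer the question in the linear attention model of Coherent Chain-of-Thought (CoT), with $D$ demonstrations in dimension $d$. Each demonstration is annotated by someone who knows the task and may consult certain earlier demonstrations, specified by a graph $G$. For isotropic attention weights and every $G$, the smallest loss of the reasoning step is exactly $1/C_G(1/(d-1))$, where $C_G$ is the clique polynomial. The unique optimal values are rescaled errors of the model itself. We also prove a nearly matching lower bound over all attention weights. In particular, with a few handcrafted annotations per example, the excess loss of Coherent CoT stays of order $d/D$, while one self-generated wrong answer per example reduces it to $(1-1/(d+2))^D$. Finally, we compute the sensitivity to corrupted demonstrations and find the best way to collect mistakes under three natural budgets.

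## 1 Introduction

Few-shot CoT prompting shows a language model several worked solutions before posing a new question [1]. Cui et al. [2] study it through a two-step regression task solved by one linear attention layer. In their Coherent CoT, the second step sees both the question and the result of the first step, and the excess loss is of order $d/D$. They also propose *error-aware demonstration*, in which each example contains a wrong solution, an account of the error, and the correct solution. In their comparison, wrong solutions generated by the model beat handcrafted ones on three of four models and tie on the fourth.

However, wrong solutions do not appear in their theory, and it is not clear what they could contribute there. The model's mistakes are computed from the prompt, so they carry no new information about the task. A human annotator who knows the task seems better placed to help. This leads to our question: *among all annotations that could be attached to the demonstrations, which are best, and how much do they gain?*

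Our **first contribution** is an exact answer for isotropic attention weights, the form used in [2]. What matters is which other demonstrations are visible when an annotation is written. For every acyclic visibility pattern, the optimal loss of the reasoning step is the reciprocal of a clique polynomial. An annotator who knows the task can do no better than to report the model's own error, suitably rescaled.

Training on annotated prompts could produce weights of a different form. Our **second contribution** is therefore a lower bound over all weights, given by the same polynomial with a shifted dimension. For handcrafted annotations it covers the entire two-step Coherent CoT. This separates the two kinds of wrong answers: excess loss $\varepsilon$ requires order $d/\varepsilon$ handcrafted demonstrations, whereas order $d\log(1/\varepsilon)$ self-annotated ones suffice.

Our **third contribution** concerns how to compose the prompt. We quantify the effect of noise in the reference solutions and show how reweighting controls it. We also find optimal visibility patterns when the number of rounds, the context length, or the total number of consulted examples is limited.

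## 2 Related Works

**Learning from mistakes in context.** Besides [2], Chia et al. [3] and Alazraki et al. [4] report empirical gains from showing incorrect solutions. Wang et al. [5] analyze self-correction as in-context alignment from responses and rewards. These works do not determine an optimal annotation.

**Theory of linear attention and CoT.** One linear attention layer can perform a gradient step [6], and a preconditioned step is its optimal use on ordinary regression prompts [7, 8]. CoT can implement further steps when each reasoning token stores a $d$-dimensional weight vector [9, 10]. In our setting, reasoning steps are scalars, and the improvement comes from one extra scalar per demonstration.

**Error-driven updates and teaching.** For special graphs, our optimal annotations reduce to known algorithms. Fully sequential errors give the delta rule [11, 12] or, after normalization, the randomized Kaczmarz method [13]. Errors collected in rounds give Kaczmarz with averaging [14]. The exponential convergence of these algorithms is not new. The closest earlier work is that of Liu et al. [15], where a teacher who knows the target rewrites the labels of random examples. Their greedy teacher for least squares makes the Kaczmarz update, and they prove exponential upper bounds for sequential teaching. We prove optimality and uniqueness among all annotators, for every visibility graph, together with lower bounds over all attention weights.

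**Decisions under information constraints.** Woodworth et al. [16] describe parallel optimization by a directed acyclic graph and give worst-case bounds in terms of its depth and size. In our problem, depth and size do not determine the answer. The problem is a quadratic team problem in the sense of Radner [17]. Our proofs use his orthogonality principle and the idea of Hoeffding's decomposition [18]. To our knowledge, the clique formula and its extension to arbitrary weights are new.

## 3 Theoretical Results

Section 3.1 adds annotations to the model of [2]. Section 3.2 finds the optimal annotations and compares handcrafted errors with model-generated ones. Section 3.3 treats corrupted demonstrations.

### 3.1 Model Setup

**Data generation process.** We use the task of [2], with $d\ge2$.

**Assumption 3.1.** The vector $\beta$ is uniform on the unit sphere of $\mathbb R^d$. For $i\in\{1,\dots,D,q\}$, where $q$ denotes the query,
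$$x_i\sim N(0,I_d),\qquad z_i=\beta^\top x_i,\qquad y_i=z_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2).$$
The variables $\beta$, $x_i$ and $\epsilon_i$ are mutually independent.

**Annotations.** Let $\mathcal F$ be the $\sigma$-field generated by $\beta,\epsilon_1,\dots,\epsilon_D$ and an independent random seed. Every annotator has access to $\mathcal F$.

**Definition 3.1 (Visibility graph).** For each $i\in[D]$, fix a set $N(i)\subseteq\{1,\dots,i-1\}$, and write $N[i]=N(i)\cup\{i\}$. The graph $G$ joins $i$ to every element of $N(i)$. Its clique polynomial is
$$C_G(t)=\sum_{S\text{ a clique of }G}t^{|S|},$$
where the empty set and all singletons count as cliques.

**Definition 3.2 (Annotation).** A $G$-annotation of width $r\ge1$ consists of vectors $a_i\in\mathbb R^r$. Each $a_i$ is a measurable function of $\mathcal F$ and $(x_j)_{j\in N[i]}$, with $\mathbb E\|a_i\|^2\|x_i\|^2<\infty$. The annotation is *handcrafted* if $G$ has no edges.

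The coordinates of $a_i$ may hold wrong answers, errors or explanations. Handcrafted annotations include random slips, systematic misconceptions that depend on $\beta$, and any other rule applied to one question at a time. Some limit on visibility is needed to make the problem nontrivial: if $D\ge d$ and every annotator sees all the questions, they can write down coefficients expressing $\beta$ in terms of the $x_i$.

**Model architecture.** Demonstration $i$ is the column $e_i=(x_i,z_i,y_i,a_i)$. Let $M=(W^K)^\top W^Q$, and let $u_1,u_2$ be the rows of $W_{out}W^V$ that output the intermediate and final responses. Coherent CoT computes
$$\hat z_q=\sum_{i=1}^D(u_1^\top e_i)\,e_i^\top M\,(x_q,0,0,0),\qquad 
\hat y_q=\sum_{i=1}^D(u_2^\top e_i)\,e_i^\top M\,(x_q,\hat z_q,0,0).\tag{1}$$
Any factor $1/D$ is absorbed in the weights. The query does not attend to itself; for the weights in [2], that term is zero anyway.

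**Objectives.** The losses of the two steps are
$$L_z=\mathbb E(\hat z_q-z_q)^2,\qquad L=\mathbb E(\hat y_q-y_q)^2.$$
Setting $u_2=u_1$ and $M_{:,d+1}=0$ gives $\hat y_q=\hat z_q$. Hence every attainable value of $L_z$ is also an attainable value of the excess loss $L-\sigma^2$.

### 3.2 Model-Generated vs Handcrafted Errors

We begin with weights of the form used in [2], allowing the read-outs to use the annotations.

**Assumption 3.2 (Isotropic weights).** The matrix $M$ is diagonal with leading block $v_xI_d$, and the first $d$ coordinates of $u_1$ and $u_2$ are zero.

Under this assumption, $\hat z_q=\theta^\top x_q$ with $\theta=\sum_i\alpha_ix_i$. We call $\alpha_i=v_x\,u_1^\top e_i$ the *value* of demonstration $i$.

To describe the optimal values, put $t=1/(d-1)$. Draw a random clique $\mathbf S$, independently of the data, with $\Pr(\mathbf S=S)=t^{|S|}/C_G(t)$. For $i\in S$, let
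$$N_i(S)=\bigcap_{j\in S,\ j\ge i}N(j).$$
For $U\subseteq[D]$, let $\theta_U$ be the optimal $\theta$ for the prompt containing only the demonstrations in $U$, with the induced visibility graph. In particular, $\theta_\emptyset=0$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $G$ and $r\ge1$, the minimum over weights and $G$-annotations is*
$$\min L_z=\frac1{C_G\big(1/(d-1)\big)}.$$
*The optimal values are almost surely unique and equal*
$$\alpha_i=\Pr(i\in\mathbf S)\,\frac{d}{\|x_i\|^2}\,(z_i-w_i),\qquad 
w_i=\mathbb E_{\mathbf S}\big[\theta_{N_i(\mathbf S)}^\top x_i\,\big|\,i\in\mathbf S\big].\tag{2}$$
*If visibility is transitive, meaning that $j\in N(i)$ implies $N(j)\subseteq N(i)$, then $w_i=\theta_{N(i)}^\top x_i$.*

The proof is in Appendix A.1. It writes the optimal residual as a sum of orthogonal terms, one for each clique.

In the transitive case, $w_i$ is the answer that the model gives to question $i$ when prompted with the optimally annotated demonstrations $N(i)$. In general, it is an average of the model's answers on subsets of $N(i)$. Formula (2) uses only visible pairs $(x_j,z_j)$, so knowledge of $\beta$ gives the annotator no further advantage. Some examples follow.

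| Visible when annotating example $i$ | Optimal $L_z$ |
|---|---|
| No other example (handcrafted) | $\left(1+\frac D{d-1}\right)^{-1}$ |
| The previous example | $\left(1+\frac D{d-1}+\frac{D-1}{(d-1)^2}\right)^{-1}$ |
| All earlier blocks, out of $k$ equal blocks | $\left(1+\frac D{k(d-1)}\right)^{-k}$ |
| All earlier examples | $\left(1-\frac1d\right)^D$ |

We next remove Assumption 3.2. The keys may now read the annotations, and the attention scores may be anisotropic.

**Theorem 3.2.** *Under Assumption 3.1, let $n=d-r-8\ge1$. For all weights $M,u_1,u_2$ and every $G$-annotation of width $r$ with finite eighth moments,*
$$L_z\ \ge\ \frac nd\cdot\frac1{C_G(1/n)}.\tag{3}$$
*The same bound holds for $L-\sigma^2$ in each of the following cases:*

*(i) the annotation is handcrafted;*

*(ii) the annotation is read only in the reasoning step, that is, the last $r$ coordinates of $u_2$ and of $M_{:,d+1}$ are zero.*

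*In particular, handcrafted annotations satisfy $L-\sigma^2\ge n^2/(d(n+D))$ for all weights.*

The proof is in Appendix A.2. Some dependence on $r$ is necessary, since $d+1$ rows suffice to write down $\beta$ and a constant, which gives zero loss.

For narrow annotations, the bound is nearly exact. Let $\omega$ be the clique number of $G$. Since $C_G$ has degree $\omega$ and $C_G'\le DC_G$, the loss in Theorem 3.1 exceeds the right side of (3) by a factor of at most
$$\frac dn\min\left\{\Big(\frac{d-1}n\Big)^{\omega},\ \exp\frac{(r+7)D}{n(d-1)}\right\}.$$
For fixed $r$ and $d\to\infty$, this factor tends to one whenever $\omega=o(d)$ or $D=o(d^2)$.

The gain does not depend on the rescaling in (2). A single fixed transformer can obtain it from its own unprocessed answers.

**Proposition 3.1.** *Under Assumption 3.1, split $D=kb$ demonstrations into $k$ blocks of size $b$. Take $r=1$ and*
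$$M=\operatorname{diag}(I_d,0),\qquad u_1^\top e_i=u_2^\top e_i=\frac{z_i-a_i}{d+1+b}.$$
*Let $a_i$ be this transformer's answer to $x_i$ when its prompt consists of the earlier annotated blocks. Then*
$$L-\sigma^2=\Big(\frac{d+1}{d+1+b}\Big)^{k}.$$

The proof is in Appendix A.3.

**Insights from the theory.** The optimal loss reported in [2] simplifies to
$$L=\sigma^2+\frac1D\Big(d+7+\sigma^2-\frac{16}{(d-1)\sigma^2+2}\Big)+o(1/D).$$
By Theorem 3.2, handcrafted annotations and arbitrary retraining together cannot push the coefficient of $1/D$ below $n^2/d\ge d-2r-16$. In contrast, Proposition 3.1 with $b=1$ gives excess loss $(1-1/(d+2))^D$.

The reason is that the model errs because the sampled questions cover different directions unevenly. A mistake made *with the other demonstrations in context* measures this imbalance, and an annotation written for one question alone cannot. In particular, the model's own mistakes count as handcrafted if they are generated zero-shot or from an independent prompt.

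The loss depends only on the undirected graph. One example seen by all the others is therefore worth exactly as much as one example that sees all the others. A long chain of dependence is also not enough: the second row of the table has the same depth as the fourth, but its loss remains of order $d/D$.

**Remark 3.1.** Theorem 3.2 does not bound the final loss when $G$ has edges and the second step also reads the annotations. We leave that case open.

### 3.3 Sensitivity to Corrupted Solutions

Errors are measured against reference solutions, which may themselves be wrong. As in [2], we replace each $z_i$ by $\tilde z_i=z_i+\delta_i$, with independent $\delta_i\sim N(0,s^2)$. The replacement is made before the annotations are computed. We first keep the weights that were chosen for clean data.

**Theorem 3.3.** *With $c=(d+1)/(d+1+b)$, the procedure of Proposition 3.1 on perturbed demonstrations has*
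$$L-\sigma^2=c^k+\frac{ds^2}{d+1+b}\,(1-c^k).$$

If the noise level is known, the errors can be reweighted to account for it.

**Theorem 3.4.** *For any $G$, define numbers $R_U$, $U\subseteq[D]$, recursively by*
$$\frac1{R_U}=1+\sum_{i\in U}\frac1{(d+1)R_{U\cap N(i)}+ds^2}.$$
*There are isotropic weights and a $G$-annotation of width one, computed only from the visible pairs $(x_j,\tilde z_j)$, with $L-\sigma^2=R_{[D]}$. Moreover:*

*(i) If $s=0$, then $R_{[D]}=1/C_G(1/(d+1))$.*

*(ii) Fix $d$ and $s>0$, and let $D\to\infty$. If, for every fixed $m$, only $o(D)$ indices have $|N(i)|<m$, then $R_{[D]}=(1+o(1))\,ds^2/D$.*

The proofs are in Appendices A.3 and A.4.

**Insights from the theory.** Without reweighting, faster convergence comes with higher sensitivity. For fixed $k$, the added loss is about $k\,ds^2/D$. For $b=1$, it tends to the constant $ds^2/(d+2)$. Reweighting removes this cost and matches the leading term of the least squares risk $ds^2/(D-d-1)$. At a fixed noise level, growing neighborhoods are enough for this, and large cliques are not needed.

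## 4 Composing Error-Aware Demonstrations under a Budget

Generating every mistake from the full preceding prompt takes $D$ sequential model calls and $\binom D2$ consulted examples. When fewer resources are available, Theorem 3.1 turns the choice of a prompt-building procedure into an extremal problem for cliques.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, the smallest $L_z$ over all graphs, annotations and weights is as follows.*

*(a) Suppose annotations are written in $k$ rounds, each seeing only earlier rounds, and $k$ divides $D$. The minimum is*
$$\Big(1+\frac D{k(d-1)}\Big)^{-k}.$$
*It is attained by equal rounds with all earlier rounds visible.*

*(b) Suppose $|N(i)|\le m$ for every $i$, where $0\le m\le D$. The minimum is*
$$\Big(1-\frac1d\Big)^m\Big(1+\frac{D-m}{d-1}\Big)^{-1}.$$
*It is attained by annotating the first $m$ examples sequentially and using them as a common prompt for the rest.*

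*(c) Suppose $\sum_i|N(i)|\le\binom m2$, where $2\le m\le D$. The minimum is*
$$\Big(\Big(1-\frac1d\Big)^{-m}+\frac{D-m}{d-1}\Big)^{-1}.$$
*It is attained by annotating $m$ examples sequentially and the rest in isolation.*

The proof is in Appendix A.5. By (a), each additional round gains one power of $D$. By (b), mistakes made from prompts with far fewer than $d$ examples are barely better than handcrafted ones. By (c), it is optimal to spend a limited budget on a single group of examples.

## 5 Conclusion

In the linear attention model of Coherent CoT, the best wrong answer to show is the one the model gives after reading the other visible demonstrations. With isotropic weights, its benefit to the reasoning step is measured exactly by the clique polynomial of the visibility graph, and a closely related bound holds for all weights.

The results are theoretical and concern a single linear attention head. The gains that [2–4] observe from handcrafted or externally generated errors in language models must come largely from mechanisms outside this model. The theory does suggest a direct experiment: compare mistakes collected with the final demonstrations in context against mistakes collected from the same model with an independent prompt.

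## A Proofs

Throughout, $S$ and $T$ denote cliques of $G$. For $U\subseteq[D]$, we write $U^i=U\cap N(i)$.

### A.1 Proof of Theorem 3.1

We construct a random vector orthogonal to every attainable $\theta$, and then show that a multiple of it is an attainable residual.

Let $\mathcal A$ be the linear space of sums $\sum_i\alpha_ix_i$, where $\alpha_i$ is a function of $\mathcal F$ and $(x_j)_{j\in N[i]}$, and $\alpha_ix_i$ is square integrable. Under Assumption 3.2, the attainable $\theta$ are exactly the elements of $\mathcal A$, since we may take $a_i=\alpha_i$. Because $x_q$ is independent of $(\beta,\theta)$, we have $L_z=\mathbb E\|\beta-\theta\|^2$.

**Step 1: an orthogonal vector.** Let $P_i=x_ix_i^\top/\|x_i\|^2$ and $B_i=t(I-dP_i)$, with $t=1/(d-1)$. From $\mathbb EP_i=I/d$ and $P_i^2=P_i$,
$$\mathbb EB_i=0,\qquad \mathbb EB_i^2=tI,\qquad x_i^\top(I+B_i)=0.\tag{4}$$
For a clique $S=\{i_1<\dots<i_m\}$, put $Y_S=B_{i_m}\cdots B_{i_1}\beta$, with $Y_\emptyset=\beta$. Averaging $Y_S$ over any one $x_j$ with $j\in S$ gives zero. Hence the $Y_S$ are pairwise orthogonal in $L^2$, and (4) gives $\mathbb E\|Y_S\|^2=t^{|S|}$.

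Define
$$Y^U=\sum_{S\subseteq U}Y_S,\qquad Z_U=\sum_{S\subseteq U}t^{|S|},$$
and write $Y=Y^{[D]}$ and $Z=C_G(t)$. Then $\mathbb E\|Y\|^2=Z$. The cliques inside $N[i]$ come in pairs $S$ and $S\cup\{i\}$, with $S\subseteq N(i)$. Therefore
$$\mathbb E\big[Y\mid\mathcal F,(x_j)_{j\in N[i]}\big]=Y^{N[i]}=(I+B_i)Y^{N(i)}.$$
By (4), this vector is orthogonal to $x_i$. It follows that
$$\mathbb E[Y^\top\theta]=0\qquad\text{for all }\theta\in\mathcal A.\tag{5}$$

**Step 2: attainability.** Define $\theta_U=\beta-Y^U/Z_U$. Step 3 will show that this agrees with the notation of the theorem. Grouping cliques by their largest element gives
$$Z_U=1+t\sum_{i\in U}Z_{U^i},\qquad Y^U=\beta+\sum_{i\in U}B_iY^{U^i}.\tag{6}$$
Substituting $Y^{U^i}=Z_{U^i}(\beta-\theta_{U^i})$, we obtain
$$Z_U\theta_U=\sum_{i\in U}tZ_{U^i}\big[\theta_{U^i}+dP_i(\beta-\theta_{U^i})\big].$$
By induction on $|U|$,
$$Z_U\theta_U=\sum_{S\subseteq U}t^{|S|}\sum_{i\in S}dP_i\big(\beta-\theta_{U\cap N_i(S)}\big).\tag{7}$$
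Indeed, the second term in the bracket supplies the largest element of each clique, and the induction hypothesis for $U^i$ supplies its other elements.

For any vector $v$, we have $P_i(\beta-v)=(z_i-v^\top x_i)x_i/\|x_i\|^2$. Thus (7) with $U=[D]$ says that $\theta_{[D]}=\sum_i\alpha_ix_i$, with $\alpha_i$ given by (2). Each $\alpha_ix_i$ is bounded, and $N_i(S)\subseteq N(i)$. Hence $\theta_{[D]}\in\mathcal A$.

**Step 3: optimality and uniqueness.** Since $\beta-\theta_{[D]}=Y/Z$, equation (5) gives, for every $\theta\in\mathcal A$,
$$\mathbb E\|\beta-\theta\|^2=\frac1Z+\mathbb E\|\theta-\theta_{[D]}\|^2.$$
So the minimum is $1/Z$, and $\theta_{[D]}$ is the unique minimizer. The same argument on induced subgraphs identifies each $\theta_U$.

For uniqueness of the values, suppose that $\sum_i\alpha_ix_i=0$ almost surely. The vector $\sum_{i<D}\alpha_ix_i$ is independent of $x_D$ and is a multiple of $x_D$. As $d\ge2$, it vanishes almost surely, and so does $\alpha_D$. Repeating the argument shows that every $\alpha_i$ vanishes.

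Finally, under transitivity, $N(i)\subseteq N(j)$ whenever $i<j$ lie in a common clique. Hence $N_i(S)=N(i)$. ∎

### A.2 Proof of Theorem 3.2

We again build a vector orthogonal to the predictor, with one term per clique. The matrices $B_i$ are replaced by a nonlinear map adapted to the weights.

**Lemma A.1.** *Let $m\ge7$, and let $H$ be a positive definite $m\times m$ matrix with eigenvalues $\nu_1\le\dots\le\nu_m$. Let $\mathcal P\subseteq\mathbb R^m$ be a subspace of dimension at most three. For $v\in\mathbb R^m$, put $V=(\mathcal P+\mathbb Rv)^\perp$. Let $J$ be the inverse of the compression of $H$ to $V$, extended by zero on $V^\perp$. For $g\sim N(0,I_m)$, define*
$$\psi(g,v)=-(g^\top v)\,\frac{Jg}{g^\top Jg}.$$
*Then:*

*(a) $g^\top(v+\psi)=0$ and $\psi\perp\mathcal P$;*

*(b) $\psi$ changes sign if $v$ is negated, and also if the $V$-component of $g$ is negated;*

*(c) $\mathbb E[\psi^\top H\psi]\le\|v\|^2\big/\sum_{l=7}^m\nu_l^{-1}$.*

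*Proof.* Parts (a) and (b) follow from the definition. For (c), note that $JHJ=J$ and that $g^\top v$ is independent of $g^\top Jg$. Therefore
$$\mathbb E[\psi^\top H\psi]=\|v\|^2\,\mathbb E\frac1{g^\top Jg}.$$
The subspace $V$ has codimension at most four. By Cauchy interlacing, the $l$-th largest eigenvalue of $J$ is at least $1/\nu_{l+4}$ for $l\le m-4$. So $g^\top Jg$ stochastically dominates
$$Q=\sum_{l=5}^mc_l\zeta_l^2,\qquad c_l=1/\nu_{\max(l,7)},$$
where the $\zeta_l$ are independent standard Gaussians. For $\varepsilon>0$, Gaussian integration by parts gives
$$1\ge\mathbb E\frac Q{Q+\varepsilon}
=\mathbb E\left[\frac{\sum_lc_l}{Q+\varepsilon}-\frac{2\sum_lc_l^2\zeta_l^2}{(Q+\varepsilon)^2}\right]
\ge\Big(\sum_lc_l-2c_7\Big)\,\mathbb E\frac1{Q+\varepsilon}.$$
The factor in parentheses equals $\sum_{l\ge7}\nu_l^{-1}$. Letting $\varepsilon\to0$ proves (c). ∎

**Step 1: reduction.** There are fixed matrices $A\in\mathbb R^{d\times d}$ and $F\in\mathbb R^{d\times(r+2)}$ such that
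$$e_i^\top M(x_q,0,0,0)=\big(Ax_i+F(z_i,y_i,a_i)\big)^\top x_q.$$
Put
$$h_i=u_1^\top e_i,\qquad h_i'=u_2^\top e_i,\qquad \phi_i=h_i'\,e_i^\top M_{:,d+1},\qquad\phi=\sum_i\phi_i.$$
By (1), both predictions have the form $\theta^\top x_q$ with
$$\theta=\sum_i\alpha_i\big(Ax_i+F(z_i,y_i,a_i)\big).$$
Here $\alpha_i=h_i$ for $\hat z_q$, and $\alpha_i=h_i'+\phi h_i$ for $\hat y_q$. In either case we must bound $\mathbb E\|\beta-\theta\|^2$ from below. The moment assumption and Hölder's inequality give $\alpha_ix_i\in L^2$.

Let $m=d-r-2=n+6$. Choose $\Pi\in\mathbb R^{m\times d}$ with orthonormal rows and $\Pi F=0$. Then
$$\mathbb E\|\beta-\theta\|^2\ge\mathbb E\Big\|\Pi\beta-\Pi A\sum_i\alpha_ix_i\Big\|^2.$$
With the $\alpha_i$ held fixed, the right side is continuous in $A$. We may therefore assume that $\Pi A$ has rank $m$. Write $\Pi A=K^{-1/2}O$, where $K$ is positive definite and $OO^\top=I_m$. Set
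$$g_i=Ox_i,\qquad\gamma=K^{1/2}\Pi\beta,\qquad\Delta=\gamma-\sum_i\alpha_ig_i.$$
The $g_i$ are independent standard Gaussian vectors, and $\mathbb E\gamma\gamma^\top=K/d$. It remains to bound $\mathbb E[\Delta^\top K^{-1}\Delta]$.

**Step 2: a recursion on cliques.** Arrange the cliques in a tree with root $\emptyset$. The children of $S$ are the cliques $S\cup\{i\}$ with $S\subseteq N(i)$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $K$. For $\kappa\ge0$, define
$$\tau(\kappa)=\sum_{l=7}^m\frac1{\lambda_l+\kappa},\qquad
\rho(\kappa)=\frac1n\sum_{l=7}^m\frac{\lambda_l}{\lambda_l+\kappa}=1-\frac{\kappa\tau(\kappa)}n.$$
Starting from the leaves, put
$$\kappa_S=\sum_{T\text{ child of }S}\frac1{\tau(\kappa_T)}.$$
We need two monotonicity facts.

First, $\kappa_T\le\kappa_S$ when $T$ is a child of $S$. To see this, define
$$\bar\kappa(U)=\sum_{i\in U}\frac1{\tau\big(\bar\kappa(\{j\in U:i\in N(j)\})\big)}.$$
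Since $1/\tau$ is positive and increasing, induction on the size of the larger set shows that $\bar\kappa$ is monotone under inclusion. We have $\kappa_S=\bar\kappa(\{i:S\subseteq N(i)\})$, and this set shrinks on passing to a child.

Second, $\rho/\tau=1/\tau-\kappa/n$ is nondecreasing. Its derivative is $\tau^{-2}\sum_{l\ge7}(\lambda_l+\kappa)^{-2}-1/n$, which is nonnegative by Cauchy–Schwarz.

Combining the two facts,
$$\frac1{\rho(\kappa_S)}-1
=\frac1n\sum_{T\text{ child of }S}\frac1{\tau(\kappa_T)}\cdot\frac{\tau(\kappa_S)}{\rho(\kappa_S)}
\le\frac1n\sum_{T\text{ child of }S}\frac1{\rho(\kappa_T)}.$$
Iterating over the tree yields
$$\frac1{\rho(\kappa_\emptyset)}\le\sum_Sn^{-|S|}=C_G(1/n).\tag{8}$$

**Step 3: the test vector.** In Steps 3 and 4, all expectations are conditional on $\mathcal F$. Let $\mathcal P_1,\dots,\mathcal P_D$ be $\mathcal F$-measurable subspaces of dimension at most three, to be chosen in Step 4. Define
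$$\eta_\emptyset=(K+\kappa_\emptyset I)^{-1}\gamma,\qquad \eta_T=\psi(g_i,\eta_S)\quad\text{for a child }T=S\cup\{i\}\text{ of }S,$$
where Lemma A.1 is applied with $H=K+\kappa_TI$ and $\mathcal P=\mathcal P_i$. Let $\eta=\sum_S\eta_S$.

Fix $j\in S$, and let $V$ be the subspace used when $j$ is added on the path from the root to $S$. This subspace depends only on questions with index less than $j$. Negating the $O^\top V$-component of $x_j$ therefore preserves the joint law of the questions. This operation negates the $V$-component of $g_j$, so by Lemma A.1(b) it negates $\eta_S$. We call it the *$(S,j)$-flip*.

Given $\mathcal F$, the vector $\eta_S$ depends only on $(x_j)_{j\in S}$. The flips thus give $\mathbb E\eta=\eta_\emptyset$ and $\mathbb E[\eta_S^\top K\eta_T]=0$ for $S\ne T$. By Lemma A.1(c),
$$\sum_{T\text{ child of }S}\mathbb E\big[\eta_T^\top(K+\kappa_TI)\eta_T\big]\le\kappa_S\,\mathbb E\|\eta_S\|^2.$$
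In particular, all these moments are finite. Sum over $S$ and cancel the terms $\kappa_S\mathbb E\|\eta_S\|^2$ with $S\ne\emptyset$. This gives
$$\mathbb E[\eta^\top K\eta]\le\eta_\emptyset^\top(K+\kappa_\emptyset I)\eta_\emptyset=\gamma^\top\eta_\emptyset.\tag{9}$$

**Step 4: orthogonality.** We choose the subspaces $\mathcal P_i$ so that
$$\mathbb E\Big[\eta^\top\sum_i\alpha_ig_i\Big]=0.\tag{10}$$

*The loss $L_z$.* Take $\mathcal P_j=\{0\}$ for all $j$, and fix $i$. If $S\not\subseteq N[i]$, choose $j\in S\setminus N[i]$. The $(S,j)$-flip leaves $\alpha_ig_i$ unchanged, so $\mathbb E[\alpha_ig_i^\top\eta_S]=0$. The remaining cliques form pairs $S$ and $S\cup\{i\}$, with $S\subseteq N(i)$. For each pair, $g_i^\top(\eta_S+\eta_{S\cup\{i\}})=0$ by Lemma A.1(a). This proves (10). The argument is valid for any choice of the subspaces $\mathcal P_j$.

*The final loss in case (ii).* Let $p$ and $p'$ consist of the first $d$ coordinates of $u_2$ and $M_{:,d+1}$. Then $\phi$ depends on each $x_j$ only through $\beta^\top x_j$, $p^\top x_j$ and $p'^\top x_j$. Take $\mathcal P_j=\operatorname{span}(O\beta,Op,Op')$ for all $j$. Every flip now preserves $\phi$, so the preceding argument applies to $\alpha_i=h_i'+\phi h_i$.

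*The final loss in case (i).* Given $\mathcal F$, each of $h_i,h_i',\phi_i$ is a function of $x_i$ alone, and $\eta=\eta_\emptyset+\sum_j\eta_{\{j\}}$. Put
$$f_i=h_ig_i,\qquad\mu_j=\sum_{i\ne j}\mathbb Ef_i,\qquad\mathcal P_j=\mathbb R\mu_j.$$
We have
$$\sum_i\alpha_ig_i=\sum_i(h_i'+\phi_ih_i)g_i+\sum_j\sum_{i\ne j}\phi_jf_i.$$
The first sum is orthogonal to $\eta$ by the argument for $L_z$. For the second, fix $i\ne j$. Lemma A.1(a) gives $(\eta_\emptyset+\eta_{\{i\}})^\top f_i=0$. Each $\eta_{\{l\}}$ with $l\notin\{i,j\}$ is centered and independent of $\phi_jf_i$. Hence
$$\mathbb E[\phi_j\eta^\top f_i]=\mathbb E[\phi_j\eta_{\{j\}}]^\top\mathbb Ef_i.$$
Summing over $i\ne j$ gives $\mathbb E[\phi_j\eta_{\{j\}}^\top\mu_j]$, which vanishes because $\eta_{\{j\}}\perp\mathcal P_j$. This proves (10).

**Step 5: conclusion.** By (10), $\mathbb E[\eta^\top\Delta\mid\mathcal F]=\gamma^\top\eta_\emptyset$. Cauchy–Schwarz and (9) then give
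$$\mathbb E[\Delta^\top K^{-1}\Delta\mid\mathcal F]\ge\gamma^\top(K+\kappa_\emptyset I)^{-1}\gamma.$$
The number $\kappa_\emptyset$ is deterministic. Averaging over $\mathcal F$ and using (8),
$$\mathbb E[\Delta^\top K^{-1}\Delta]\ge\frac1d\sum_{l=1}^m\frac{\lambda_l}{\lambda_l+\kappa_\emptyset}\ge\frac nd\,\rho(\kappa_\emptyset)\ge\frac n{d\,C_G(1/n)}.$$
For a graph without edges, $C_G(1/n)=1+D/n$, which gives the last assertion of the theorem. ∎

### A.3 Proofs of Proposition 3.1 and Theorem 3.3

The procedure performs minibatch gradient descent, and the calculation is the usual one. Let $h=1/(d+1+b)$, and let $\theta_j$ be the coefficient vector of the transformer when prompted with the first $j$ blocks. For $i$ in block $j$, the annotation is $a_i=\theta_{j-1}^\top x_i$. With sums over block $j$,
$$\beta-\theta_j=\Big(I-h\sum_ix_ix_i^\top\Big)(\beta-\theta_{j-1})-h\sum_i\delta_ix_i.$$
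We have $\mathbb E(\sum_ix_ix_i^\top)^2=b(d+1+b)I$, and block $j$ is independent of $\beta-\theta_{j-1}$. Therefore
$$\mathbb E\|\beta-\theta_j\|^2=(1-hb)\,\mathbb E\|\beta-\theta_{j-1}\|^2+h^2b\,ds^2.$$
Here $1-hb=c$ and $\|\beta-\theta_0\|=1$. Solving the recursion gives $c^k+h\,ds^2(1-c^k)$. Since $\hat y_q=\hat z_q$, this proves Theorem 3.3. Proposition 3.1 is the case $s=0$. ∎

### A.4 Proof of Theorem 3.4

For a given $U$, write $V_i=(d+1)R_{U^i}+ds^2$. Define recursively
$$\tilde\theta_U=R_U\sum_{i\in U}\frac1{V_i}\Big[\tilde\theta_{U^i}+\big(\tilde z_i-\tilde\theta_{U^i}^\top x_i\big)x_i\Big].$$
By induction, $\tilde\theta_U=\sum_{i\in U}\alpha_i^Ux_i$, where $\alpha_i^U$ depends only on the pairs $(x_j,\tilde z_j)$ with $j\in U\cap N[i]$. Use $a_i=\alpha_i^{[D]}$ as the annotation, with $M=\operatorname{diag}(I_d,0)$ and $u_1^\top e_i=u_2^\top e_i=a_i$.

We show by induction that $\mathbb E\|\beta-\tilde\theta_U\|^2=R_U$. The bracket above equals $\beta-\xi_i$, where
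$$\xi_i=(I-x_ix_i^\top)(\beta-\tilde\theta_{U^i})-\delta_ix_i.$$
This vector has mean zero given $\beta$ and the examples before $i$. Since $\mathbb E(I-x_ix_i^\top)^2=(d+1)I$, the induction hypothesis gives $\mathbb E\|\xi_i\|^2=V_i$. By the definition of $R_U$,
$$\beta-\tilde\theta_U=R_U\Big(\beta+\sum_{i\in U}\frac{\xi_i}{V_i}\Big).$$
The terms are orthogonal in $L^2$, so the second moment is $R_U^2(1+\sum_iV_i^{-1})=R_U$.

When $s=0$, the recursion for $1/R_U$ is the first identity in (6) with $t=1/(d+1)$. This proves (i).

For (ii), note that $R_U\le1$ for all $U$, and hence $1/R_U\ge1+|U|/(d+1+ds^2)$. Thus $R_{N(i)}$ tends to zero uniformly as $|N(i)|$ grows. The recursion for $U=[D]$ then gives $1/R_{[D]}=(1+o(1))D/(ds^2)$. ∎

### A.5 Proof of Proposition 4.1

By Theorem 3.1, it suffices to maximize $C_G(t)$ at $t=1/(d-1)$. Note that $1+t=(1-1/d)^{-1}$.

(a) Let the rounds have sizes $D_1,\dots,D_k$. A clique contains at most one example from each round. By the arithmetic–geometric mean inequality,
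$$C_G(t)\le\prod_{j=1}^k(1+tD_j)\le(1+tD/k)^k.$$

(b) By (6) and $|N(i)|\le\min(i-1,m)$,
$$C_G(t)\le1+t\sum_{i=1}^D(1+t)^{\min(i-1,m)}=(1+t)^m\big(1+(D-m)t\big).$$

(c) By the Kruskal–Katona theorem in Lovász's form [19], a graph with at most $\binom m2$ edges has at most $\binom mj$ cliques of size $j$, for every $j\ge2$. Hence
$$C_G(t)\le(1+t)^m+(D-m)t.$$

In each case, the graph described in the proposition attains equality. ∎
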